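\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Property}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Size-Free Learning in Coagent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Coagent networks} are stochastic neural networks whose units learn from a broadcast reward, without backpropagation. The variance of their updates grows with the number of units, which is widely regarded as the main obstacle to scaling them. We prove that this obstacle can be removed. We give a local learning rule, using one broadcast bit per episode, whose gradient estimate is statistically close to the exact gradient plus isotropic Gaussian noise, uniformly over all asynchronous and recurrent networks. From a Gaussian initialization, the rule reproduces the distribution of weights that exact policy gradient ascent would produce. The number of episodes it needs \emph{does not depend on the number of units or parameters}. A variant finds an $\varepsilon$-stationary policy in $O(H^3/\varepsilon^6)$ episodes, where each unit executes at most $H$ times per episode. Finally, if the return of a prescribed initial network with $m$ units must be retained, we show that the minimax cost for large $m$ and fixed $H$ is $\Theta(\sqrt m/\varepsilon^4)$, and that the ordinary coagent update attains it.
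\end{abstract}

\section{Introduction}

A \emph{reinforcement learning} (RL) agent whose policy is a stochastic neural network can learn without a backward pass. Each unit, or \emph{coagent}, correlates its own random outputs with the reward and adjusts its own parameters \citep{williams1992,thomasbarto2011}. \citet{kostas2020} proved that these \emph{coagent policy gradient algorithms} (CPGAs) follow the policy gradient in expectation, even if the network has cycles and its coagents execute asynchronously. They proposed massive parallelization as the next step. In this paper we study how many episodes such learning requires when the network is very large.

The usual answer is discouraging. With $m$ coagents, the total variance of the update is of order $m$, so the standard analysis requires $O(m/\varepsilon^4)$ episodes to reach a gradient of norm $\varepsilon$. The difficulty seems fundamental. If a gradient of norm one is spread evenly over $m$ coagents, then each of them needs on the order of $m$ episodes to learn even the sign of its own component.

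However, a network does not need an accurate gradient in order to end up with good weights. If the error in the update is \emph{isotropic Gaussian} noise, then it looks like a partial redraw of the random initialization, and one draw of the initialization is as good as another. Two facts turn this observation into a theorem. First, coagents can make their joint noise exactly Gaussian without communicating, however they are wired together. Second, the Hessian of the expected return of every coagent network has a Frobenius norm that is bounded independently of the network's size. A small redraw of all the weights therefore changes the gradient only slightly.

We call a bound \emph{size-free} if it does not depend on the number of coagents, the number of parameters, the topology, or the numbers of states and actions. The contributions of this paper are:
\textbf{1)} a local gradient estimator that, from $N$ episodes, is within relative entropy $4/N$ of the exact gradient plus isotropic Gaussian noise (Theorem \ref{thm:get}),
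\textbf{2)} our main result, a size-free bound on the Wasserstein distance between the weights learned locally and those learned by exact gradient ascent (Theorem \ref{thm:main}),
\textbf{3)} a polynomial size-free sample complexity for finding stationary policies (Theorem \ref{thm:poly}), and
\textbf{4)} matching upper and lower bounds of order $\sqrt m/\varepsilon^4$ for learning from a prescribed initial network (Theorem \ref{thm:sqrt}).
Our regularity assumptions concern one coagent at a time.

\section{Related Work}

\citet{williams1992} introduced REINFORCE for networks of stochastic units, and \citet{thomasbarto2011} and \citet{kostas2020} developed it into the coagent framework. \citet{kostas2023} identify the growth of variance with the number of coagents as one of the framework's chief disadvantages, and study it empirically. \citet{gupta2021} and \citet{chung2021} study variance reduction for these networks. The same concern is a standard argument against reward-modulated learning as a model of the brain \citep{lillicrap2020}.

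Learning times for perturbation rules have been calculated for linear networks \citep{werfel2005}. The closest work of this kind is that of \citet{hiratani2022}. They found that the training time of node perturbation in deep linear networks depends only weakly on the hidden width, that weight diffusion causes instability, and that normalizing the weights helps. Our results make a related picture rigorous for arbitrary nonlinear, recurrent, and asynchronous networks.

Zeroth-order optimization costs a factor of the dimension in the worst case \citep{duchi2015}. This factor can be replaced by the trace norm or effective rank of the Hessian, when these are assumed to be small \citep{yue2023,malladi2023}; see also arXiv:2612.06907. Flat directions have likewise been proposed to explain why evolution strategies scale \citep{liang2026,hoy2026}. The trace norm does not give size-free bounds here, since it is of order $\sqrt m$ for the networks in Appendix \ref{app:lower}. We need only a bound on the smaller Frobenius norm, and we prove that this bound always holds. We know of no earlier sample complexity sublinear in $m$ for general coagent networks.

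Several of our tools come from elsewhere. The sign flip in Section \ref{sec:trace} resembles randomizers used in local privacy \citep{duchi2018}. Lemma \ref{lem:clt} combines the construction of Stein kernels by duality \citep{courtade2019} with an entropy argument of \citet{ledoux2015}. Our weight decay is the Gaussian-preserving step of function-space sampling \citep{cotter2013}, and a Frobenius-type condition appears in the dimension-free analysis of Langevin sampling by \citet{freund2022}. The variance schedule in Section \ref{sec:poly} follows the idea of stochastic localization \citep{eldan2013}. Lemma \ref{lem:step} uses a form of the performance difference identity \citep{kakade2002}.

\section{Background}

We use the asynchronous recurrent networks of \citet{kostas2020}, in a finite Markov decision process with episodes of bounded length. The reward at atomic time step $t$ is $R_t$, the discount is $\gamma\in[0,1]$, and the return is $G\coloneqq\sum_t\gamma^tR_t$. We scale the rewards so that $\sum_t\gamma^t|R_t|\le1$.

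There are $m$ coagents. The $i^\text{th}$ has parameters $\theta_i\in\R^{n_i}$, and $\theta=(\theta_1,\dots,\theta_m)\in\R^n$. When it executes, it reads a \emph{local state} $x$ and draws an output from a positive distribution $\pi_i(x,\cdot,\theta_i)$ on a finite set. The local state may contain observations and current or earlier outputs of other coagents. Everything else, including which coagents execute and when, is drawn given the past from distributions that do not involve $\theta$. The objective is $J(\theta)\coloneqq\E[G\,|\,\theta]$.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $v_i$ for the $i^\text{th}$ coagent's block of $v\in\R^n$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
Each coagent executes at most $H\ge1$ times per episode. Each $\pi_i$ is twice continuously differentiable in $\theta_i$, with $\|\nabla_{\theta_i}\ln\pi_i\|\le1$ and $\|\nabla^2_{\theta_i}\ln\pi_i\|_F\le1$ everywhere.
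\end{assumption}

For example, the derivative bounds hold for softmax coagents that are linear in features of norm at most $1/2$, in any dimension. Other constants can be absorbed by rescaling the parameters. The number of atomic time steps never enters our bounds.

We append dummy executions, with a single possible output, so that every coagent executes exactly $H$ times. We number the executions $e=1,\dots,mH$ in causal order. Execution $e$ belongs to coagent $i_e$, and has local state $X_e$ and output $U_e$. Let $\cF_e^-$ and $\cF_e$ be the histories just before and just after $U_e$ is drawn. The \emph{score} $\psi_e\coloneqq\nabla_\theta\ln\pi_{i_e}(X_e,U_e,\theta_{i_e})$ is supported on block $i_e$, and $\E[\psi_e|\cF_e^-]=0$. With $\Psi_e\coloneqq\sum_{j\le e}\psi_j$ and $\Psi\coloneqq\Psi_{mH}$, differentiating the probability of a trajectory gives
\begin{equation}\label{eq:pg}
\nabla J(\theta)=\E[G\Psi].
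\end{equation}
A learning rule is \emph{local} if each coagent uses only its own parameters, local states, outputs, and private randomness, together with a signal that is broadcast to all coagents.

We write $\KL$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. Both are applied to the laws of their arguments. We use the following standard facts about $Z\sim\cN(0,I)$ and smooth vector fields $f$ with bounded Jacobian $\nabla f$. Here $\delta f(z)\coloneqq\ip z{f(z)}-\dv f(z)$.
\begin{description}
\item[(G1)] If $Z'=rZ+\sqrt{1-r^2}Z''$, where $r\in[0,1]$ and $Z''$ is an independent copy of $Z$, then $\E\|f(Z)-f(Z')\|^2\le2(1-r)\E\|\nabla f(Z)\|_F^2$. This holds for all Lipschitz $f$, by the Hermite expansion and $1-r^j\le j(1-r)$. The case $r=0$ is the Poincar\'e inequality $\E\|f(Z)-\E f(Z)\|^2\le\E\|\nabla f(Z)\|_F^2$.
\item[(G2)] By integration by parts, $\E\,\delta f(Z)=0$ and $\E(\delta f(Z))^2=\E\|f(Z)\|^2+\E\operatorname{tr}(\nabla f(Z)^2)$.
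\item[(G3)] If $Y$ has a smooth positive density $q$ relative to $Z$, then $\KL(Y\|Z)\le\frac12\E\|\nabla\ln q(Y)\|^2$ \citep{gross1975} and $W_2(Y,Z)^2\le2\KL(Y\|Z)$ \citep{talagrand1996}.
\end{description}

\section{The Gaussian Equivalence Theorem}\label{sec:get}

The noise in the estimator $G\Psi$ depends on the network and the environment in a complicated way. In this section we replace it with noise that depends on neither. The proofs are in Appendix \ref{app:get}.

\subsection{Gaussian Traces}\label{sec:trace}

At execution $e$, coagent $i=i_e$ emits $U_e$ as usual. It then performs three private steps, which do not affect the trajectory.
\begin{enumerate}
\item It draws a second output $U_e'$ from $\pi_i(X_e,\cdot,\theta_i)$ and computes
\[
v_e\coloneqq\tfrac12\big(\nabla_{\theta_i}\ln\pi_i(X_e,U_e,\theta_i)-\nabla_{\theta_i}\ln\pi_i(X_e,U_e',\theta_i)\big).
\]
\item It draws $z_e\sim\cN(0,I_{n_i})$.
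\item It sets $\zeta_e=z_e$ with probability $\frac12(1+\|v_e\|\sgn\ip{v_e}{z_e})$, and $\zeta_e=-z_e$ otherwise.
\end{enumerate}
Its \emph{Gaussian trace} for the episode is $\xi_i\coloneqq H^{-1/2}\sum_{e:\,i_e=i}\zeta_e$. Let $\xi\coloneqq(\xi_1,\dots,\xi_m)$ and $c\coloneqq1/\sqrt{2\pi H}$.

In Property \ref{prop:mean}, we show that the trace carries the score. In Property \ref{prop:gauss}, we show that the traces of different coagents are nevertheless exactly independent, even though the coagents influence one another.

\begin{prop}\label{prop:mean}
$\E[\xi\,|\,\text{\emph{trajectory}}]=c\Psi$.
\end{prop}

\begin{prop}\label{prop:gauss}
For every $\theta$, $\xi\sim\cN(0,I_n)$.
\end{prop}

\subsection{The Broadcast}

Let $N\ge2$ be even, and group a batch of $N$ independent episodes into pairs. The source of the reward tosses a fair coin for each pair. On heads, it ends each of the two episodes by broadcasting a sign $B\in\{-1,1\}$ with $\Pr(B{=}1)=(1+G)/2$. On tails, it broadcasts independent fair signs. The coagents need not see the coin. Its purpose is to make the covariance in the next property exact. Superscripts index episodes.

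\begin{prop}\label{prop:pair}
The vector $V\coloneqq(B^1\xi^1+B^2\xi^2)/\sqrt2$ has mean $c\nabla J(\theta)/\sqrt2$ and covariance $I$. Its density relative to $\cN(0,I)$ lies between $1/2$ and $5/2$.
\end{prop}

Sums of such vectors approach a Gaussian at a rate that does not involve the dimension.

\begin{lemma}\label{lem:clt}
Let $V_1,\dots,V_M$ be i.i.d., with mean $g$, covariance $I$, and density between $1/2$ and $5/2$ relative to $\cN(0,I)$. Let $Z\sim\cN(0,I)$ be independent of them. Then $Y\coloneqq(2M)^{-1/2}\sum_l(V_l-g)+Z/\sqrt2$ satisfies $\KL(Y\|Z)\le2/M$.
\end{lemma}

\subsection{The Gaussian Equivalence Theorem}

At the end of the batch, the $i^\text{th}$ coagent draws $Z_i\sim\cN(0,I_{n_i})$ and forms the local estimate
\begin{equation}\label{eq:ghat}
\widehat g_i\coloneqq\frac{2}{cN}\Big(\sum_{j=1}^NB^j\xi_i^j+\sqrt N\,Z_i\Big).
\end{equation}
Throughout, we write $s\coloneqq\sqrt{16\pi H/N}$.

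\begin{thm}[Gaussian Equivalence Theorem]\label{thm:get}
For every network, environment, and $\theta$, we have $\E\widehat g=\nabla J(\theta)$,
\[
\KL\big(\widehat g\,\big\|\,\cN(\nabla J(\theta),s^2I)\big)\le\frac4N,
\qquad\text{and}\qquad
W_2\big(\widehat g,\cN(\nabla J(\theta),s^2I)\big)\le s\sqrt{8/N}\le2s.
\]
If $\theta$ is instead drawn independently for each episode from a fixed distribution, then the same holds with $\E\nabla J(\theta)$ in place of $\nabla J(\theta)$.
\end{thm}

\begin{cor}\label{cor:sim}
Consider any algorithm that makes $K$ adaptive queries to an oracle returning $\nabla J(\theta)+\cN(0,s^2I)$. If each query is answered by \eqref{eq:ghat} instead, then the law of the entire run changes by at most $\sqrt{2K/N}$ in total variation.
\end{cor}

Thus any guarantee for noisy gradient ascent or Langevin dynamics transfers to coagents, with a size-free overhead. The resulting rule is local whenever the algorithm treats the blocks separately, as momentum and coordinatewise adaptive step sizes do.

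\section{Size-Free Learning}

The noise in Theorem \ref{thm:get} has norm about $s\sqrt n$, which can be far larger than the gradient. We now show that, from a random initialization, it does only as much harm as an error of norm about $s$. The reason is the following lemma, which is proved in Appendix \ref{app:flat}. Let $L\coloneqq4H$.

\begin{lemma}\label{lem:flat}
For all $\theta$ and $v\in\R^n$, we have $\E\ip v\Psi^2\le H\|v\|^2$, $\|\nabla J(\theta)\|\le\sqrt H$, and $\|\nabla^2J(\theta)\|_F\le L$.
\end{lemma}

\subsection{Local Learning Reproduces Exact Gradient Ascent}

Initialize the network with $\theta^{(0)}\sim\cN(\bar\theta,\rho^2I)$, where $\rho>0$. After each batch, every coagent takes a step of size $\alpha$ and applies a small weight decay:
\begin{equation}\label{eq:rule}
\theta_i^{(k+1)}=\bar\theta_i+r\big(\theta_i^{(k)}+\alpha\widehat g_i-\bar\theta_i\big),
\qquad r\coloneqq\frac{\rho}{\sqrt{\rho^2+\alpha^2s^2}}.
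\end{equation}
We compare this rule with exact gradient ascent, which has neither noise nor weight decay:
\[
\theta_*^{(k+1)}=\theta_*^{(k)}+\alpha\nabla J(\theta_*^{(k)}),\qquad\theta_*^{(0)}\sim\cN(\bar\theta,\rho^2I).
\]
Let $\kappa\ge0$ be an upper bound on the eigenvalues of $\nabla^2J$. By Lemma \ref{lem:flat}, we may always take $\kappa=4H$.

\begin{thm}[Size-Free Learning Theorem]\label{thm:main}
Let $\alpha\le1/L$ and $\tau\coloneqq K\alpha$. Let $N$ be large enough that $\alpha s\tau\sqrt H\le2\rho^2$. Then, for every network and environment,
\[
W_2\big(\theta^{(K)},\theta_*^{(K)}\big)\le\tau(3+L\tau)\exp(\kappa\tau)\sqrt{\frac{16\pi H}{N}}.
\]
\end{thm}

\begin{proof}
The idea is to absorb the noise of each step into the initialization. Translate so that $\bar\theta=0$. Let $\Phi(\theta)\coloneqq\theta+\alpha\nabla J(\theta)$ and $\lambda\coloneqq1+\alpha\kappa$. Since $\alpha\le1/L$, the eigenvalues of $\nabla\Phi$ lie in $[0,\lambda]$, so $\Phi$ is $\lambda$-Lipschitz.

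Fix $k<K$. Consider the displacement produced by $k+1$ exact steps from $w$:
\[
y(w)\coloneqq\Phi^{k+1}(w)-w=\alpha\sum_{j=0}^{k}\nabla J(\Phi^j(w)).
\]
Lemma \ref{lem:flat} and the chain rule give
\begin{equation}\label{eq:disp}
\|y(w)\|\le\tau\sqrt H,\qquad\|\nabla y(w)\|_F\le\alpha L\sum_{j=0}^k\lambda^j\le L\tau\lambda^{k+1}.
\end{equation}

For a random vector $\theta$, let $P\theta\coloneqq r(\Phi(\theta)+\alpha sZ)$, where $Z\sim\cN(0,I)$ is independent of $\theta$. This is the update \eqref{eq:rule} with exactly Gaussian noise. Write $d_k\coloneqq W_2(\theta^{(k)},\theta_*^{(k)})$. Then
\begin{equation}\label{eq:two}
W_2(\theta^{(k+1)},P\theta^{(k)})\le2\alpha s,\qquad W_2(P\theta^{(k)},P\theta_*^{(k)})\le\lambda d_k.
\end{equation}
The first bound is Theorem \ref{thm:get}, applied conditionally on $\theta^{(k)}$. The second follows by using the same $Z$ on both sides.

It remains to compare $P\theta_*^{(k)}$ with $\theta_*^{(k+1)}$. Let $w\coloneqq\theta_*^{(0)}$ and $w'\coloneqq r(w+\alpha sZ)$. By the choice of $r$, the vector $w'$ also has law $\cN(0,\rho^2I)$, and its correlation with $w$ is $r$. Now $P\theta_*^{(k)}=w'+ry(w)$, while $w'+y(w')$ has the law of $\theta_*^{(k+1)}$. The large term $w'$ is common to both, so
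\begin{align*}
W_2(P\theta_*^{(k)},\theta_*^{(k+1)})
&\le\big(\E\|y(w')-y(w)\|^2\big)^{1/2}+(1-r)\big(\E\|y(w)\|^2\big)^{1/2}\\
&\overset{\text{(a)}}{\le}\sqrt{2(1-r)}\,\rho L\tau\lambda^{k+1}+(1-r)\tau\sqrt H\\
&\overset{\text{(b)}}{\le}\alpha s\,(L\tau\lambda^{k+1}+1),
\end{align*}
where \textbf{(a)} follows from (G1) and \eqref{eq:disp}, and \textbf{(b)} follows from $1-r\le\alpha^2s^2/(2\rho^2)$ and the condition on $N$.

Together with \eqref{eq:two}, this gives $d_{k+1}\le\lambda d_k+\alpha s(3+L\tau)\lambda^{k+1}$. Since $d_0=0$, we obtain $d_K\le K\alpha s(3+L\tau)\lambda^K$. Finally, $\lambda^K\le\exp(\kappa\tau)$.
\end{proof}

The distance in Theorem \ref{thm:main} is the full Euclidean distance in $\R^n$, not an average per coordinate. The locally trained network is therefore close to the network that exact gradient ascent would have produced from another draw of the initialization. Since $J$ is $\sqrt H$-Lipschitz, the next corollary is immediate.

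\begin{cor}\label{cor:curve}
For all $H$, $K$, $\alpha\le1/L$, $\rho$, and $\varepsilon>0$, there is a batch size $N$ such that, for every network and environment, $|\E J(\theta^{(k)})-\E J(\theta_*^{(k)})|\le\varepsilon$ for all $k\le K$.
\end{cor}

In particular, if exact gradient ascent reaches a nearly optimal policy in $K$ steps for a family of networks of unbounded size, then the local rule does so for the whole family in a fixed number of episodes.

\subsection{A Polynomial Rate}\label{sec:poly}

The factor $\exp(\kappa\tau)$ is the usual price of following a particular trajectory. To reach a stationary policy, we can avoid it by spending the variance of the initialization gradually.

Each coagent keeps a mean vector $\mu_i$, starting from any $\mu^{(0)}$, possibly random. Fix $\sigma>0$, and let $\alpha\coloneqq1/L$ and $\sigma_k^2\coloneqq\sigma^2-k\alpha^2s^2$. In every episode of batch $k$, the coagents privately draw fresh parameters from $\cN(\mu^{(k)},\sigma_k^2I)$. After the batch, they set
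\[
\mu^{(k+1)}_i=\mu^{(k)}_i+\alpha\widehat g_i.
\]
Let $\theta^{(k)}$ denote the parameters in any one episode of batch $k$. By choosing $\mu^{(0)}$ to be Gaussian, we can give $\theta^{(0)}$ any law $\cN(\bar\theta,\rho^2I)$ with $\rho\ge\sigma$.

\begin{thm}\label{thm:poly}
Let $0<\varepsilon\le1$, $\sigma=\varepsilon/(2L)$, and $K=\lceil8L/\varepsilon^2\rceil$. Let $N$ be the least even integer that is at least $64\pi HK/\varepsilon^2$. The rule above uses $KN=O(H^3/\varepsilon^6)$ episodes, and for every network and environment,
\[
\frac1K\sum_{k<K}\E\|\nabla J(\theta^{(k)})\|^2\le\varepsilon^2
\qquad\text{and}\qquad
\min_{k<K}\E J(\theta^{(k)})\ge\E J(\theta^{(0)})-\varepsilon^2.
\]
\end{thm}

\begin{proof}
The choice of $N$ gives $K\alpha^2s^2\le\sigma^2$, so $\sigma_k$ is defined for $k\le K$. Let $F_k(\mu)\coloneqq\E J(\mu+\sigma_kZ)$. Then $|F_k|\le1$ and $\|\nabla^2F_k\|_F\le L$. Since Gaussian variances add, $\E F_{k+1}(\mu+\alpha sZ)=F_k(\mu)$ for every fixed $\mu$.

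Condition on $\mu^{(k)}$. Let $g\coloneqq\nabla F_k(\mu^{(k)})$ and $\mu'\coloneqq\mu^{(k)}+\alpha g$. By Theorem \ref{thm:get}, there is a coupling in which $\widehat g=g+sZ+w$, with $Z\sim\cN(0,I)$, $\E w=0$, and $\E\|w\|^2\le4s^2$. Therefore
\begin{align*}
\E F_{k+1}(\mu^{(k+1)})
&\overset{\text{(a)}}{\ge}F_k(\mu')+\alpha\E\ip{\nabla F_{k+1}(\mu'+\alpha sZ)}{w}-2L\alpha^2s^2\\
&\overset{\text{(b)}}{\ge}F_k(\mu')-4L\alpha^2s^2\\
&\overset{\text{(c)}}{\ge}F_k(\mu^{(k)})+\frac{\|g\|^2}{2L}-4L\alpha^2s^2,
\end{align*}
where \textbf{(a)} and \textbf{(c)} follow from Taylor's theorem. For \textbf{(b)}, we may center the gradient because $\E w=0$. By (G1), the centered gradient has $L^2$ norm at most $L\alpha s$, and we apply the Cauchy--Schwarz inequality.

Now sum over $k$. The error terms total at most $4L\sigma^2=\varepsilon^2/L\le\varepsilon^2$. Since $\E J(\theta^{(k)})=\E F_k(\mu^{(k)})$, this proves the second claim. It also gives
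\[
\frac1K\sum_{k<K}\E\|\nabla F_k(\mu^{(k)})\|^2\le\frac{2L(2+1)}{K}\le\frac{3\varepsilon^2}4.
\]
By (G1), $\E\|\nabla J(\theta^{(k)})\|^2\le\E\|\nabla F_k(\mu^{(k)})\|^2+L^2\sigma^2$. Since $L^2\sigma^2=\varepsilon^2/4$, the first claim follows.
\end{proof}

\section{Case Study: The Unmodified Coagent Update}

Theorems \ref{thm:main} and \ref{thm:poly} measure progress from a randomly initialized network. Suppose instead that we are given particular parameters $\theta^{(0)}$, whose performance a random perturbation might destroy. Call $\theta$ an \emph{$\varepsilon$-solution} if
\[
\|\nabla J(\theta)\|\le\varepsilon\qquad\text{and}\qquad J(\theta)\ge J(\theta^{(0)})-\tfrac18.
\]
We show that size does matter for this problem, but much less than the variance suggests. Consider the update of \citet{kostas2020}. After each episode it adds to $\theta$ the vector
\begin{equation}\label{eq:plain}
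\Delta\coloneqq\alpha\sum_e\Big(\sum_{t\ge t_e}\gamma^tR_t\Big)\psi_e,
\end{equation}
where $t_e$ is the atomic time step of execution $e$. Taylor's theorem bounds the nonlinear effect of this step by $O(\alpha^2H^2m)$. The next lemma improves that bound by a factor of $\sqrt m$. Below, $C$ denotes an absolute constant that may change from line to line.

\begin{lemma}\label{lem:step}
If $\alpha\le1/(H^2\sqrt m)$, then $\E\big|J(\theta+\Delta)-J(\theta)-\ip{\nabla J(\theta)}\Delta\big|\le C\alpha^2H^2\sqrt m$.
\end{lemma}

\begin{thm}[Square-Root Law]\label{thm:sqrt}
There are absolute constants $c_0,c_1,\varepsilon_0>0$ such that the following hold for all $0<\varepsilon\le\varepsilon_0$.
\begin{enumerate}
\item Run \eqref{eq:plain} with $\alpha=c_0\varepsilon^2/(H^2\sqrt m)$ for $T=\lceil30/(\alpha\varepsilon^2)\rceil=O(H^2\sqrt m/\varepsilon^4)$ episodes. For every network, environment, and $\theta^{(0)}$, an iterate chosen uniformly from $\theta^{(0)},\dots,\theta^{(T-1)}$ is an $\varepsilon$-solution with probability at least $4/5$.
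\item For every $m\ge\varepsilon^{-4}$, there are a network of $m$ Bernoulli-logistic coagents, with $H=2$ and $\theta^{(0)}=0$, and a family of environments with the following property. Any algorithm that outputs an $\varepsilon$-solution with probability at least $1/2$ in each of these environments must have a budget of at least $c_1\sqrt m/\varepsilon^4$ episodes. This holds even for centralized algorithms that observe every output.
\end{enumerate}
\end{thm}

The proofs are in Appendix \ref{app:sqrt}. For large networks, the ordinary CPGA is thus minimax optimal in both $m$ and $\varepsilon$. The second part also shows that the random initialization in Theorem \ref{thm:poly} cannot be dropped.

\section{Conclusion}

We proved that a randomly initialized coagent network of any size and topology can reproduce exact policy gradient ascent using local computation, one broadcast bit per episode, and a size-free number of episodes. From a prescribed initialization, the unavoidable cost is the square root of the number of coagents.

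These results have limits. They compare local learning with exact gradient ascent under the normalization of Assumption \ref{ass}. If exact ascent stalls, or needs a time $\tau$ that grows with the network, then the local rule inherits that behavior. The rate in Theorem \ref{thm:poly} is smaller than that in Theorem \ref{thm:sqrt} only when $m$ exceeds a constant multiple of $H^2/\varepsilon^4$. We do not know whether the exponent six is optimal among size-free rates. Extending the theory to continuing tasks without episode boundaries is also left to future work.

\begin{thebibliography}{99}\small
\bibitem[Chung(2021)]{chung2021} S. Chung. MAP propagation algorithm: Faster learning with a team of reinforcement learning agents. \emph{NeurIPS}, 2021.
\bibitem[Cotter et~al.(2013)]{cotter2013} S. Cotter, G. Roberts, A. Stuart, and D. White. MCMC methods for functions: Modifying old algorithms to make them faster. \emph{Statistical Science}, 2013.
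\bibitem[Courtade et~al.(2019)]{courtade2019} T. Courtade, M. Fathi, and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2019.
\bibitem[Duchi et~al.(2015)]{duchi2015} J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. \emph{IEEE Trans. Inform. Theory}, 2015.
\bibitem[Duchi et~al.(2018)]{duchi2018} J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. \emph{J. Amer. Statist. Assoc.}, 2018.
\bibitem[Eldan(2013)]{eldan2013} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.
\bibitem[Freund et~al.(2022)]{freund2022} Y. Freund, Y.-A. Ma, and T. Zhang. When is the convergence time of Langevin algorithms dimension independent? A composite optimization viewpoint. \emph{JMLR}, 2022.
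\bibitem[Gross(1975)]{gross1975} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 1975.
\bibitem[Gupta et~al.(2021)]{gupta2021} D. Gupta, G. Mihucz, M. Schlegel, J. Kostas, P. Thomas, and M. White. Structural credit assignment in neural networks using reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Hiratani et~al.(2022)]{hiratani2022} N. Hiratani, Y. Mehta, T. Lillicrap, and P. Latham. On the stability and scalability of node perturbation learning. \emph{NeurIPS}, 2022.
\bibitem[Hoy et~al.(2026)]{hoy2026} W. Hoy, B. Wang, and X. Pan. Matching accuracy, different geometry: Evolution strategies vs GRPO in LLM post-training. arXiv:2604.01499, 2026.
\bibitem[Kakade and Langford(2002)]{kakade2002} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem[Kostas et~al.(2020)]{kostas2020} J. Kostas, C. Nota, and P. Thomas. Asynchronous coagent networks. \emph{ICML}, 2020. arXiv:1902.05650.
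\bibitem[Kostas et~al.(2023)]{kostas2023} J. Kostas, S. Jordan, Y. Chandak, G. Theocharous, D. Gupta, M. White, B. Castro da Silva, and P. Thomas. Coagent networks: Generalized and scaled. arXiv:2305.09838, 2023.
\bibitem[Ledoux et~al.(2015)]{ledoux2015} M. Ledoux, I. Nourdin, and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.}, 2015.
\bibitem[Liang et~al.(2026)]{liang2026} Q. Liang, J. Song, Y. Liu, J. Gore, I. Fiete, R. Miikkulainen, and X. Qiu. The blessing of dimensionality in LLM fine-tuning: A variance--curvature perspective. arXiv:2602.00170, 2026.
\bibitem[Lillicrap et~al.(2020)]{lillicrap2020} T. Lillicrap, A. Santoro, L. Marris, C. Akerman, and G. Hinton. Backpropagation and the brain. \emph{Nature Reviews Neuroscience}, 2020.
\bibitem[Malladi et~al.(2023)]{malladi2023} S. Malladi, T. Gao, E. Nichani, A. Damian, J. Lee, D. Chen, and S. Arora. Fine-tuning language models with just forward passes. \emph{NeurIPS}, 2023.
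\bibitem[Talagrand(1996)]{talagrand1996} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem[Thomas and Barto(2011)]{thomasbarto2011} P. Thomas and A. Barto. Conjugate Markov decision processes. \emph{ICML}, 2011.
\bibitem[Werfel et~al.(2005)]{werfel2005} J. Werfel, X. Xie, and H. S. Seung. Learning curves for stochastic gradient descent in linear feedforward networks. \emph{Neural Computation}, 2005.
\bibitem[Williams(1992)]{williams1992} R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 1992.
\bibitem[Yue et~al.(2023)]{yue2023} P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. \emph{COLT}, 2023.
\end{thebibliography}

\appendix

\section{Complete Gaussian Equivalence Proofs}\label{app:get}

\begin{proof}[Proof of Property \ref{prop:mean}]
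By Assumption \ref{ass}, $\|v_e\|\le1$, so the sign flip is well defined. The value $\zeta_e=z$ arises either by keeping $z_e=z$ or by flipping $z_e=-z$. Hence, given $v_e$, the density of $\zeta_e$ relative to $\cN(0,I)$ is
\begin{equation}\label{eq:dens}
z\mapsto1+\|v_e\|\sgn\ip{v_e}z.
\end{equation}
The mean of this distribution is $\sqrt{2/\pi}\,v_e$. The second output $U'_e$ does not affect the trajectory, and its score has mean zero. So, given the trajectory, $v_e$ has mean $\frac12(\psi_e)_{i_e}$, and $\zeta_e$ has mean $(\psi_e)_{i_e}/\sqrt{2\pi}$. Summing over $e$ and dividing by $\sqrt H$ proves the claim.
\end{proof}

\begin{proof}[Proof of Property \ref{prop:gauss}]
Condition on $\cF_e^-$ and on all private randomness from earlier executions. Then $i_e$ is fixed, and $U_e$ and $U'_e$ are i.i.d. Therefore $v_e$ and $-v_e$ have the same law, and \eqref{eq:dens} averages to one. That is, $\zeta_e$ is conditionally standard Gaussian. For any fixed $u\in\R^n$, it follows by successive conditioning that
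\[
\E\exp\sum_{e=1}^{mH}\Big(\frac{\ip{u_{i_e}}{\zeta_e}}{\sqrt H}-\frac{\|u_{i_e}\|^2}{2H}\Big)=1.
\]
Every coagent executes exactly $H$ times, so the exponent equals $\ip u\xi-\|u\|^2/2$. Thus $\xi$ has the moment generating function of $\cN(0,I_n)$.
\end{proof}

\begin{proof}[Proof of Property \ref{prop:pair}]
On tails, $V\sim\cN(0,I)$. Now condition on heads, and let $h\coloneqq c\nabla J(\theta)$. By Property \ref{prop:mean} and \eqref{eq:pg}, $\E[B\xi]=\E[G\xi]=h$. By Property \ref{prop:gauss} and $B^2=1$, the second moment matrix of $B\xi$ is $I$. For any Borel set $S$,
\[
\Pr(B\xi\in S)\le\Pr(\xi\in S)+\Pr(-\xi\in S)=2\Pr(Z\in S).
\]
The two episodes are independent. So, on heads, $V$ has mean $\sqrt2h$, second moment $I+hh^\intercal$, and density at most $4$ relative to $\cN(0,I)$.

Averaging over the coin, $V$ has mean $h/\sqrt2$, second moment $I+hh^\intercal/2$, and density in $[1/2,5/2]$. Its covariance is therefore $I$.
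\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
Let $V\coloneqq V_1$, and let $p$ be its relative density. Since $\E p(Z)=1$ and $(p-\frac12)(\frac52-p)\ge0$, we have $\E(p(Z)-1)^2\le3/4$. Since $\ip ug=\E[(p(Z)-1)\ip uZ]$ for every $u$, we also have $\|g\|\le\sqrt3/2$.

For a smooth vector field $f$ with bounded Jacobian, define
\[
\ell(f)\coloneqq\E\big[\ip{V-g}{f(V)}-\dv f(V)\big].
\]
Adding a constant to $f$ does not change $\ell(f)$, so to bound it we may assume that $\E f(Z)=0$. Then
\begin{align*}
|\ell(f)|&\overset{\text{(a)}}{=}\big|\E\big[(p(Z)-1)(\delta f(Z)-\ip g{f(Z)})\big]\big|\\
&\overset{\text{(b)}}{\le}\tfrac{\sqrt3}2\big(\sqrt2+\tfrac{\sqrt3}2\big)\big(\E\|\nabla f(Z)\|_F^2\big)^{1/2}
\overset{\text{(c)}}{\le}\sqrt8\,\big(\E\|\nabla f(V)\|_F^2\big)^{1/2},
\end{align*}
where \textbf{(a)} holds because $\delta f(Z)$ and $f(Z)$ have mean zero, \textbf{(b)} follows from (G1) and (G2), and \textbf{(c)} follows from $p\ge1/2$.

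By the Riesz representation theorem, there is a matrix-valued function $A$ such that $\E\|A(V)\|_F^2\le8$ and $\ell(f)=\E\ip{A(V)}{\nabla f(V)}$ for all such $f$. Because $V$ has covariance $I$, $\ell$ vanishes on linear $f$, and so $\E A(V)=0$. The average $\bar A\coloneqq M^{-1}\sum_lA(V_l)$ therefore satisfies $\E\|\bar A\|_F^2\le8/M$.

Now let $f$ be smooth and compactly supported. Apply the representation to each $V_l$ with the other variables fixed, and integrate by parts in $Z$. This gives
\[
\E\ip Y{f(Y)}=\tfrac12\E\ip{I+\bar A}{\nabla f(Y)}+\tfrac12\E\dv f(Y).
\]
Rearranging, and integrating by parts in $Z$ once more,
\[
\E\,\delta f(Y)=\tfrac12\E\ip{\bar A}{\nabla f(Y)}=\tfrac1{\sqrt2}\E\ip{\bar AZ}{f(Y)}.
\]
The vector $Y$ has a smooth positive density $q$ relative to $Z$, and the left side equals $\E\ip{\nabla\ln q(Y)}{f(Y)}$. Hence $\nabla\ln q(Y)=\E[\bar AZ\,|\,Y]/\sqrt2$. By (G3) and Jensen's inequality,
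\[
\KL(Y\|Z)\le\tfrac14\E\|\bar AZ\|^2=\tfrac14\E\|\bar A\|_F^2\le2/M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:get}]
Let $M=N/2$, and let $V_l$ be the vector of Property \ref{prop:pair} for the $l^\text{th}$ pair. Then $\sum_jB^j\xi^j=\sqrt2\sum_lV_l$. With $Y$ as in Lemma \ref{lem:clt}, \eqref{eq:ghat} becomes
\[
\widehat g=\nabla J(\theta)+\frac{2\sqrt2}{c\sqrt N}\,Y=\nabla J(\theta)+sY.
\]
The claims follow from $\E Y=0$, Lemma \ref{lem:clt}, and (G3). If $\theta$ is drawn independently in each episode, then $\xi$ is still standard Gaussian and the episodes are still i.i.d. The proof of Property \ref{prop:pair} then applies with $h=c\,\E\nabla J(\theta)$, and the rest is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sim}]
By the chain rule, the relative entropy between the two runs is at most $4K/N$. Apply Pinsker's inequality.
\end{proof}

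\section{Size-Free Learning: Supplementary Proof}\label{app:flat}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
The scores are martingale differences, so
\[
\E\ip v\Psi^2=\sum_e\E\ip v{\psi_e}^2\le\E\sum_e\|v_{i_e}\|^2=H\|v\|^2.
\]
With \eqref{eq:pg} and $|G|\le1$, this gives $\|\nabla J\|\le\sqrt H$.

Let $M_e\coloneqq\psi_e\psi_e^\intercal+\nabla_\theta^2\ln\pi_{i_e}(X_e,U_e,\theta_{i_e})$. This matrix equals $\nabla^2\pi_{i_e}/\pi_{i_e}$, so $\E[M_e|\cF_e^-]=0$. It is supported on the diagonal block $i_e$, and $\|M_e\|_F\le2$. Differentiating the probability of a trajectory twice shows that, for a symmetric matrix $A$ with $\|A\|_F=1$,
\[
\ip A{\nabla^2J}=\E\Big[G\Big(\sum_e\ip A{M_e}+2\sum_e\ip{\psi_e}{A\Psi_{e-1}}\Big)\Big].
\]
Both sums consist of martingale differences. The first has second moment at most $4H\sum_i\|A_{ii}\|_F^2\le4H$. For the second,
\begin{align*}
\E\Big(\sum_e\ip{\psi_e}{A\Psi_{e-1}}\Big)^2
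&\le\sum_e\E\|(A\Psi_{e-1})_{i_e}\|^2\\
&\overset{\text{(a)}}{\le}\sum_e\E\|(A\Psi)_{i_e}\|^2
=H\,\E\|A\Psi\|^2
\overset{\text{(b)}}{\le}H^2.
\end{align*}
Here \textbf{(a)} is Jensen's inequality, since $\Psi_{e-1}=\E[\Psi|\cF_e^-]$ and $i_e$ is $\cF_e^-$-measurable. Step \textbf{(b)} applies the first claim to each row of $A$. Thus $\|\nabla^2J\|_F\le2\sqrt H+2H\le4H$.
\end{proof}

\section{Complete Square-Root Law Proofs}\label{app:sqrt}

\subsection{The Upper Bound}

Exchanging the sums in \eqref{eq:plain} writes $\Delta/\alpha$ as a combination of the vectors $\Psi_e$ whose coefficients have total absolute value at most one. So any seminorm of $\Delta$ is at most $\alpha$ times the largest value of that seminorm on the $\Psi_e$. Consequently,
\begin{equation}\label{eq:mom}
\|\Delta_i\|\le\alpha H,\qquad\E\ip v\Delta^2\le4\alpha^2H\|v\|^2,\qquad\E\|\Delta_i\|^4\le C\alpha^4H^2.
\end{equation}
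The second bound uses Doob's inequality and Lemma \ref{lem:flat}. The third uses the Burkholder--Davis--Gundy inequality in Hilbert space, $\E\max_e\|(\Psi_e)_i\|^4\le C\,\E(\sum_e\|(\psi_e)_i\|^2)^2$. Also, $\E\Delta=\alpha\nabla J(\theta)$, because the rewards omitted from \eqref{eq:plain} are $\cF_e^-$-measurable \citep[Theorem 2]{kostas2020}.

\begin{proof}[Proof of Lemma \ref{lem:step}]
First fix a deterministic $u\in\R^n$ with $H\|u\|^2\le1$, and consider a fresh episode with parameters $\theta$. Let
\[
a_e\coloneqq\frac{\pi_{i_e}(X_e,U_e,\theta_{i_e}+u_{i_e})}{\pi_{i_e}(X_e,U_e,\theta_{i_e})}-1,
\qquad\Lambda_e\coloneqq\prod_{j\le e}(1+a_j),\qquad\Lambda\coloneqq\Lambda_{mH}.
\]
Then $\E[a_e|\cF_e^-]=0$ and $J(\theta+u)=\E[\Lambda G]$. Assumption \ref{ass} and Taylor's theorem give
\[
|a_e|\le2\|u_{i_e}\|,\qquad|a_e-\ip{\psi_e}u|\le3\|u_{i_e}\|^2.
\]
In particular, $\Lambda_e^2\exp(-4\sum_{j\le e}\|u_{i_j}\|^2)$ is a supermartingale. Hence $\E\Lambda^2\le\exp(4H\|u\|^2)\le C$, and $\E(\Lambda-1)^2\le CH\|u\|^2$.

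Let $D_e\coloneqq\E[G|\cF_e]-\E[G|\cF_e^-]$ and $d_e^2\coloneqq\E[D_e^2|\cF_e^-]$. The $D_e$ are orthogonal increments of a martingale ending at $G$, so $\E\sum_ed_e^2\le1$. Using $\Lambda-1=\sum_e\Lambda_{e-1}a_e$ and $\E[\Lambda|\cF_e^-]=\Lambda_{e-1}$, we obtain
\[
J(\theta+u)-J(\theta)=\sum_e\E\big[\Lambda_{e-1}\E[a_eD_e|\cF_e^-]\big]=\E\big[\Lambda(\ip\Gamma u+Q)\big],
\]
where
\[
\Gamma\coloneqq\sum_e\E[\psi_eD_e|\cF_e^-],\qquad Q\coloneqq\sum_e\E[(a_e-\ip{\psi_e}u)D_e|\cF_e^-].
\]
The vector $\Gamma$ does not depend on $u$, and $\E\Gamma=\nabla J(\theta)$. By the Cauchy--Schwarz inequality, $\|\Gamma\|^2\le H\sum_ed_e^2$ and $Q^2\le9H(\sum_i\|u_i\|^4)\sum_ed_e^2$. Therefore
\begin{align*}
|J(\theta+u)-J(\theta)-\ip{\nabla J(\theta)}u|
&=\big|\E[(\Lambda-1)\ip\Gamma u]+\E[\Lambda Q]\big|\\
&\le C\sqrt H\,\|u\|\big(\E\ip\Gamma u^2\big)^{1/2}+C\Big(H\sum_i\|u_i\|^4\Big)^{1/2}.
\end{align*}

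Now take $u=\Delta$, which is independent of the fresh episode. This is permitted because $H\|\Delta\|^2\le\alpha^2H^3m\le1$. By \eqref{eq:mom},
\[
\E\|\Delta\|^2\le C\alpha^2Hm,\qquad
\E\ip\Gamma\Delta^2\le4\alpha^2H\,\E\|\Gamma\|^2\le4\alpha^2H^2,\qquad
\E\sum_i\|\Delta_i\|^4\le C\alpha^4H^2m.
\]
Averaging over $\Delta$ with the Cauchy--Schwarz inequality bounds both terms by $C\alpha^2H^2\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sqrt}, part 1]
Let $g_k\coloneqq\nabla J(\theta^{(k)})$, and let $\Delta^{(k)}$ be the $k^\text{th}$ update. Write
\[
J(\theta^{(k)})-J(\theta^{(0)})=\alpha\sum_{j<k}\|g_j\|^2+\sum_{j<k}\ip{g_j}{\Delta^{(j)}-\alpha g_j}+\sum_{j<k}\eta_j,
\]
where $\eta_j$ is the remainder in Lemma \ref{lem:step}. We have $\sum_{j<T}\E|\eta_j|\le C\alpha^2H^2\sqrt m\,T\le31Cc_0$, which is at most one for small $c_0$. The middle sum is a martingale, so taking expectations gives $\alpha\sum_{j<T}\E\|g_j\|^2\le3$. For a uniformly chosen $k$, it follows that $\E\|g_k\|^2\le\varepsilon^2/10$, and so $\Pr(\|g_k\|>\varepsilon)\le1/10$.

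By \eqref{eq:mom}, the martingale has second moment at most $4\alpha^2H\sum_{j<T}\E\|g_j\|^2\le12\alpha H\le12c_0$. The first sum is nonnegative, so Markov's inequality gives
\[
\Pr\big(J(\theta^{(k)})<J(\theta^{(0)})-\tfrac18\big)\le8\big(\sqrt{12c_0}+31Cc_0\big).
\]
This is at most $1/10$ for small $c_0$.
\end{proof}

\subsection{The Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:sqrt}, part 2]
Each coagent has one parameter, ignores its local state, and outputs $u\in\{-1,1\}$ with probability $1/(1+\exp(-u\theta_i))$. Its mean output is $p_i\coloneqq\tanh(\theta_i/2)$. An episode has two steps, and every coagent executes at both, so Assumption \ref{ass} holds with $H=2$. The two actions are the output vectors $U,U'\in\{-1,1\}^m$, and the state records the first of them.

Let $\gamma=1$, $a\coloneqq100\varepsilon/\sqrt m$, and $\chi(x)\coloneqq\min\{\max\{x,0\},1\}$. The environments are indexed by $b\in\{-1,1\}^m$. The only reward comes at the second step. It lies in $\{-1,1\}$ and has conditional mean
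\[
f_b(U,U')\coloneqq\frac14\sin\big(a\ip bU\big)-\frac12\,\chi\Big(\frac{\ip U{U'}}{10\sqrt m}\Big)\in\Big[-\frac34,\frac14\Big].
\]
We show that an $\varepsilon$-solution must have small $\|p\|$ and yet be strongly correlated with $b$. We then show that this requires many episodes.

\emph{Step 1: every $\varepsilon$-solution has $\|p\|^2\le20\sqrt m$.}
The variable $\ip U{U'}$ has mean $\|p\|^2$ and variance at most $m$. At $\theta=0$, it and $\ip bU$ are symmetric, so $J(0)\ge-1/40$. If $\|p\|^2>20\sqrt m$, then $\chi=1$ with probability at least $0.99$, by Chebyshev's inequality. In that case $J(\theta)\le0.25-0.495<J(0)-1/8$.

\emph{Step 2: every $\varepsilon$-solution has $|\ip bp|>1/(2a)$.}
Suppose that $\|p\|^2\le20\sqrt m$ and $a|\ip bp|\le1/2$. By independence,
\[
\frac{\partial}{\partial p_i}\E\sin(a\ip bU)=b_i\sin(a)\operatorname{Re}\prod_{j\ne i}\big(\cos a+\sqrt{-1}\,b_jp_j\sin a\big).
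\]
The product has modulus at least $\cos^m a\ge1-ma^2/2$. Its argument is
\[
\sum_{j\ne i}\arctan(b_jp_j\tan a)=a\ip bp+O(a+ma^3).
\]
Since $ma^2=10^4\varepsilon^2$, the derivative has absolute value at least $a/2$ when $\varepsilon_0$ is small. Moreover, $dp_i/d\theta_i=(1-p_i^2)/2\ge1/4$ for all but at most $40\sqrt m\le m/2$ indices. So the sine term of $J$ has a gradient in $\theta$ of norm at least $\sqrt{m/2}\cdot a/32>2\varepsilon$.

The products $U_iU_i'$ are independent signs with means $p_i^2$. Since $\chi$ is $1$-Lipschitz, the derivative of $\E\chi$ with respect to $p_i^2$ is at most $1/(10\sqrt m)$ in absolute value. So the second term of $J$ has a gradient in $\theta$ of norm at most $\|p\|/(20\sqrt m)<m^{-1/4}\le\varepsilon$. Hence $\|\nabla J(\theta)\|>\varepsilon$.

\emph{Step 3: the episodes reveal little about $b$.}
Draw $b$ uniformly. Let $\mathcal D$ consist of the algorithm's randomness and all of its observations in $T$ episodes. Flipping $b_i$ changes $f_b$ by at most $a/2$. The relative entropy between two signs with means $f,f'\in[-3/4,1/4]$ is at most $(f-f')^2/(1-f'^2)$, which is then at most $a^2$. Given the past, only the reward depends on $b$. By the chain rule, flipping $b_i$ changes the law of $\mathcal D$ by at most $Ta^2$ in relative entropy. The coordinates of $b$ are independent, so the mutual information satisfies
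\[
\mathcal I(b;\mathcal D)\le\sum_i\mathcal I(b_i;\mathcal D\,|\,b_{-i})\le mTa^2=10^4\,T\varepsilon^2.
\]

Let $\mathcal E$ be the event that the output satisfies $\|p\|^2\le20\sqrt m$ and $|\ip bp|>1/(2a)$. If $b$ were independent of $\mathcal D$, then Hoeffding's inequality would bound the probability of $\mathcal E$ by
\[
q\coloneqq2\exp\Big(-\frac1{160a^2\sqrt m}\Big)=2\exp\Big(-\frac{\sqrt m}{1.6\cdot10^6\,\varepsilon^2}\Big).
\]
By Steps 1 and 2, its actual probability is at least $1/2$. The data processing inequality, applied to the indicator of $\mathcal E$, gives
\[
\tfrac12\ln(1/q)\le\mathcal I(b;\mathcal D)+\ln2\le10^4\,T\varepsilon^2+\ln2.
\]
Since $\sqrt m/\varepsilon^2\ge\varepsilon_0^{-4}$, this implies $T\ge c_1\sqrt m/\varepsilon^4$ when $\varepsilon_0$ is small.
\end{proof}

\end{document}
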